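\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Df}{\mathfrak{D}}
\newcommand{\Qf}{\mathfrak{Q}}
\newcommand{\Kf}{\mathfrak{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Sample Complexity Bound\\ for Sparse Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dictionary for sparse coding is usually trained by minimizing a penalized reconstruction error over finitely many signals. Seibert, Kleinsteuber, Gribonval, Jenatton and Bach bounded the gap between this empirical cost and its expectation, uniformly over dictionaries with unit norm atoms, when the penalty is a power of an $\ell_p$-norm. We give a short proof of their theorem, with the same constants and for every sample size. The main observation is that a perturbed dictionary can either reuse the old coefficients or fall back on zero coefficients. This truncates the squared error to a $1$-Lipschitz function and gives the required Lipschitz constant in one step. The rest of the proof consists of counting cubes and applying Hoeffding's inequality.
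\end{abstract}

\noindent\textbf{Keywords:} Dictionary learning, sample complexity, sparse coding, uniform convergence

\section{Introduction}

In sparse coding, a signal $\x\in\RR^m$ is approximated by a product $\D\al$. The columns of the dictionary $\D\in\RR^{m\times d}$ are called atoms, and the code $\al\in\RR^d$ should have few significant entries. Accuracy and sparsity are traded off by the cost
\begin{equation}
\Lc_\x(\D,\al)\coloneqq\tfrac12\|\x-\D\al\|_2^2+g(\al),
\qquad g(\al)\coloneqq\|\al/\lambda\|_p^q,
\end{equation}
where $p,q,\lambda>0$. To learn a dictionary, one minimizes the average cost of $n$ training signals over their codes and over the set $\Df$ of dictionaries whose atoms have unit $\ell_2$-norm. Classical algorithms for problems of this kind are given in \cite{OF,AEB}.

For training signals drawn independently from a distribution on the unit ball, Seibert et al.\ \cite[Theorem~5]{SKGJB} showed that the empirical and expected costs differ by $O(\sqrt{\log n/n})$, uniformly on $\Df$ and with explicit constants. Their proof specializes the framework of Gribonval et al.\ \cite{GJBKS}, and most of it concerns the Lipschitz continuity of the optimal cost in $\D$. It starts from a second order perturbation inequality derived in \cite{GJBKS}. The two coefficients of that inequality are defined through sets of near-optimal codes and a dual matrix norm. They are bounded in turn, and the quadratic term is then removed by subdividing a segment between two dictionaries. The covering number of the sphere and Hoeffding's inequality complete the argument.

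We keep the standard outline of continuity, concentration and discretization, and simplify its first and last parts. The whole Lipschitz analysis is replaced by the single chain of inequalities \eqref{eq:chain}, in which the zero code truncates the squared error. The covering number of the sphere is replaced by a count of cubes. Cubes lose a factor $\sqrt m$ in accuracy, but the bound to be proved already contains this factor.

The closest earlier arguments treat codes that are confined to a set rather than penalized. The idea of reusing a code for a nearby dictionary appears in Vainsencher, Mannor and Bruckstein \cite{VMB}, where the error is not squared and no quadratic term arises. Maurer and Pontil \cite{MP} and Liu, Tao and Xu \cite{LTX} compare squared errors directly, which gives a Lipschitz constant that is quadratic, rather than linear, in the size of the codes. Discretizing each parameter separately is a textbook device \cite[Chapter~4]{SSBD}. It is applied to coding schemes in \cite{LTX}, whose Theorem~3 has the same form as our intermediate bound \eqref{eq:sharp}. Our contribution is the truncation step, together with the observation that these elementary tools give the exact statement of \cite{SKGJB}.

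\section{Problem Statement \& Notation}

Logarithms are natural, and $(s)_+\coloneqq\max\{s,0\}$. For a matrix $\mathbf M$ we write $\|\mathbf M\|$ for the largest $\ell_2$-norm of a column. The triangle inequality gives $\|\mathbf M\al\|_2\le\|\mathbf M\|\,\|\al\|_1$.

Let $\PP$ be any distribution on $\RR^m$ with $\PP(\|\x\|_2\le1)=1$, and let $\X=[\x_1,\dots,\x_n]$ consist of $n\ge1$ independent samples from $\PP$. The optimal cost of one signal and its empirical average are
\begin{equation}
f_\x(\D)\coloneqq\inf_{\al\in\RR^d}\Lc_\x(\D,\al),
\qquad
F_\X(\D)\coloneqq\frac1n\sum_{i=1}^n f_{\x_i}(\D).
\end{equation}
The map $\x\mapsto f_\x(\D)$ is an infimum of continuous functions and hence measurable. We want to bound the deviation
\[
\Delta(\D)\coloneqq F_\X(\D)-\EE_{\x\sim\PP}f_\x(\D)
\]
for all $\D\in\Df$ at once. Throughout, $L$ is a number with
\begin{equation}\label{eq:L}
L\ge\lambda\, d^{(1-1/p)_+}(1/2)^{1/q}.
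\end{equation}

\section{Sample Complexity Results}

We show that $\Delta$ is Lipschitz and that it is small with high probability at each fixed dictionary. It then suffices to control $\Delta$ at one dictionary in each cell of a grid.

\subsection{Lipschitz Property}

Let $\|\x\|_2\le1$. The zero code costs at most $1/2$, so
\begin{equation}\label{eq:range}
0\le f_\x(\D)\le\Lc_\x(\D,\mathbf 0)\le\tfrac12 .
\end{equation}
Moreover, the usual comparison of $\ell_p$-norms gives $\|\al\|_1\le d^{(1-1/p)_+}\|\al\|_p=\lambda\, d^{(1-1/p)_+}g(\al)^{1/q}$, and therefore
\begin{equation}\label{eq:code}
\Lc_\x(\D,\al)\le\tfrac12\quad\Longrightarrow\quad\|\al\|_1\le L .
\end{equation}

\begin{lemma}\label{lem:lip}
If $\|\x\|_2\le1$ and $\D,\D'\in\Df$, then $|f_\x(\D')-f_\x(\D)|\le L\|\D'-\D\|$.
\end{lemma}

\begin{proof}
Take any $\al$ with $\Lc_\x(\D,\al)\le1/2$. By \eqref{eq:code}, the residuals $r\coloneqq\|\x-\D\al\|_2$ and $r'\coloneqq\|\x-\D'\al\|_2$ differ by at most $\delta\coloneqq L\|\D'-\D\|$. The truncated square $\phi(s)\coloneqq\frac12\min\{s^2,1\}$ is $1$-Lipschitz. Using the better of the two codes $\al$ and $\mathbf 0$ for $\D'$, we get
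\begin{equation}\label{eq:chain}
\begin{split}
f_\x(\D')&\le\min\bigl\{\tfrac12(r')^2+g(\al),\ \tfrac12\bigr\}\le\phi(r')+g(\al)\\
&\le\phi(r)+g(\al)+\delta\le\Lc_\x(\D,\al)+\delta .
\end{split}
\end{equation}
By \eqref{eq:range}, the infimum of the right-hand side over these $\al$ is $f_\x(\D)+\delta$. Now exchange $\D$ and $\D'$.
\end{proof}

Averaging over the sample and over $\PP$ shows that $\Delta$ is $2L$-Lipschitz on $\Df$, almost surely.

\subsection{Probability Distribution}

Hoeffding's inequality \cite[Theorem~2]{H} states that the average of $n$ independent random variables with values in $[0,b]$ differs from its expectation by more than $\gamma>0$ with probability at most $2\exp(-2n\gamma^2/b^2)$. By \eqref{eq:range} we may take $b=1/2$, so that for each fixed $\D$
\begin{equation}\label{eq:hoeffding}
\Pr\bigl(|\Delta(\D)|>\gamma\bigr)\le2e^{-8n\gamma^2}.
\end{equation}

\subsection{Role of the Constraint Set}

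All we need from $\Df$ is that it lies in $[-1,1]^{m\times d}$. For an integer $N\ge1$, cut this cube into $N^{md}$ cubes of side $2/N$. Pick one dictionary from each small cube that meets $\Df$, independently of the sample, and call the resulting set $\Qf_N$. Two matrices in the same small cube are at distance at most $2\sqrt m/N$. Since $\Delta$ is $2L$-Lipschitz,
\begin{equation}\label{eq:grid}
\sup_{\D\in\Df}|\Delta(\D)|\le\max_{\D\in\Qf_N}|\Delta(\D)|+\frac{4L\sqrt m}{N}.
\end{equation}

\subsection{Main Result}

\begin{theorem}[Seibert et al.\ \cite{SKGJB}]\label{thm:main}
Let $n\ge1$ and $0\le t<\infty$, let $L$ satisfy \eqref{eq:L}, and put
\[
\beta\coloneqq\frac{md}{8}\max\bigl\{\log(6\sqrt8\,L),\,1\bigr\}.
\]
Then, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:main}
\sup_{\D\in\Df}\bigl|F_\X(\D)-\EE_{\x\sim\PP}f_\x(\D)\bigr|
\le\eta\coloneqq2\sqrt{\frac{\beta\log n}{n}}+\sqrt{\frac{\beta+t/\sqrt8}{n}} .
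\end{equation}
\end{theorem}

The proof in \cite{SKGJB} works with $\log n\ge1$ and a net of radius less than one. Neither condition is needed below, and equality is allowed in \eqref{eq:L}.

\begin{proof}
Let $K\coloneqq\max\{6\sqrt8\,L,\,e\}$, so that $\beta=\frac{md}{8}\log K\ge\frac{md}{8}$, and choose
\[
N\coloneqq\lfloor nK\rfloor,
\qquad
\gamma\coloneqq\sqrt{\frac{md\log(nK)+t}{8n}} .
\]
By \eqref{eq:hoeffding} and a union bound, the maximum in \eqref{eq:grid} exceeds $\gamma$ with probability at most $2N^{md}e^{-8n\gamma^2}\le2e^{-t}$. Since $N\ge2$, we also have $N\ge\frac23(N+1)\ge\frac23nK\ge4\sqrt8\,Ln$. Hence, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:sharp}
\sup_{\D\in\Df}|\Delta(\D)|\le\sqrt{\frac{md\log(nK)+t}{8n}}+\frac1n\sqrt{\frac m8}.
\end{equation}

If $n\ge2$, then $1/n\le\log n$. As $m/8\le md/8\le\beta$, the right-hand side of \eqref{eq:sharp} is at most
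\[
\sqrt{\frac{\beta\log n+\beta+t/8}{n}}+\sqrt{\frac{\beta\log n}{n}}
\le2\sqrt{\frac{\beta\log n}{n}}+\sqrt{\frac{\beta+t/8}{n}}\le\eta .
\]

If $n=1$, we may assume $t>\log2$, since otherwise $1-2e^{-t}\le0$. Then $\eta^2\ge\frac18+\frac{\log2}{\sqrt8}>\frac14$, whereas $\sup_{\D\in\Df}|\Delta(\D)|\le\frac12$ almost surely by \eqref{eq:range}.
\end{proof}

The penalty entered only through $g\ge0$, $g(\mathbf 0)=0$ and \eqref{eq:code}. Also, Lemma~\ref{lem:lip} compares two dictionaries without passing through the matrices between them. The following example makes use of both facts.

\begin{example}
Let $g$ be $0$ on a set $\Kf\ni\mathbf 0$, such as the set of $k$-sparse vectors, and $+\infty$ elsewhere. Replace $\Df$ by any nonempty subset on which, for some fixed $\kappa>0$,
\[
\kappa\|\al\|_1^2\le\|\D\al\|_2^2\qquad\text{for all }\al\in\Kf .
\]
These are assumptions B1--B3 of \cite{GJBKS}. If $\|\x\|_2\le1$ and $\Lc_\x(\D,\al)\le1/2$, then $\al\in\Kf$ and $\|\D\al\|_2\le2$. Thus \eqref{eq:code} holds with $L=2/\sqrt\kappa$, and the same proof gives \eqref{eq:main} for this $L$. In this setting, \cite[Theorem~1]{GJBKS} has the leading factor $3$, which is lowered there to $2$ for convex sets of dictionaries. The argument above gives the factor $2$ without convexity.
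\end{example}

\section{Conclusion}

The sample complexity bound of \cite{SKGJB} follows from Hoeffding's inequality, a count of cubes, and comparison with the zero code. That comparison bounds the cost, bounds the codes that matter, and truncates the squared error. The first two uses are already present in \cite{SKGJB,GJBKS}. The third removes the need for a second order expansion, a dual norm, the existence of optimal codes, and the passage from local to global Lipschitz continuity.

\end{document}
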